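\documentclass[prl,aps,10pt,reprint]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{dsfont}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rd}{{\rm d}}
\newcommand{\id}{\mathds{1}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\Xl}{X^{\rm lin}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The shortest time to a physical and unbiased density matrix\\ in Pauli tomography of noisy states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With a fixed number of measurements, no tomographic estimate is both physical and unbiased.
If the state is known to contain a fixed fraction $1-q$ of white noise, both properties can be obtained by letting the data decide when to stop.
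For Pauli tomography with random settings on $n\to\infty$ qubits, we find the smallest expected number of copies, including its leading constant, for every pure state mixed with this amount of noise.
It is the value of a semidefinite program, and one protocol attains it for all these states.
If the pure state is replaced by a typical maximally mixed state of rank between $n^3$ and $2^n/n$, the answer is $10^n/(1-q)$ to leading order, and adaptive separable measurements on single copies cannot improve on it.
\end{abstract}

\maketitle

\textit{Introduction.---}Whoever evaluates tomographic data has to choose between two defects.
Linear inversion is correct on average, but its result can have negative eigenvalues.
Maximum likelihood and constrained least squares~\cite{Hradil,James} return a density matrix, but shift fidelities and entanglement measures systematically.
Schwemmer \textit{et al.}~\cite{Bias} proved that every scheme which always returns a density matrix is biased for some state.

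Knips \textit{et al.}~\cite{Knips} asked how long one has to measure until this conflict disappears.
They considered $n$-qubit states
\begin{equation}
\varrho=q\,\sigma+(1-q)\,\id/d,\qquad d=2^n,
\label{eq:model}
\end{equation}
with $\sigma$ of low rank.
From a semicircle law for the statistical noise they estimated that linear inversion becomes physical after a total of about
\begin{equation}
4\cdot10^n/(1-q)^2
\label{eq:knips}
\end{equation}
copies.
This number refers to one particular estimator, and a nonzero probability of an unphysical result remains.
Later work on Pauli tomography has concentrated on the size of the error~\cite{Guta,ADLY1,ADLY2,Keenan}.
In particular, $O(10^n)$ copies suffice for a small constant trace distance, and adaptive single-qubit measurements need $\Omega(10^n/\sqrt n)$~\cite{ADLY1,ADLY2}.
Accurate unbiased estimators are also known for collective measurements~\cite{PSW}, but need not be positive.

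Here, we answer the question of Ref.~\cite{Knips} with the estimator left free.
We demand a result that is always a density matrix and has no bias at all, and we allow the length of the experiment to depend on the data.
We derive a lower bound on the expected length for every state of the form~(\ref{eq:model}), and construct protocols that attain it up to a factor $1+o(1)$.
The lower bound is a matrix inequality of Cram\'er--Rao type that is forced by positivity.
The protocols rest on a renewal theorem for random walks of Hermitian matrices.

Random stopping is a classical way of obtaining unbiased estimates with a restricted range, from Haldane's inverse sampling~\cite{Haldane} to Bernoulli factories~\cite{Keane,Nacu,Jacob}.
Those results concern scalar outputs.
Our subject is the cost of the constraint of matrix positivity.

\textit{Exact protocols.---}In the Pauli scheme, we measure each copy in one of the $3^n$ Pauli bases, drawn uniformly at random.
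Setting and result together single out one of $6^n$ product vectors $|a\rangle$, which occurs with probability
\begin{equation*}
p_a=\Tr(\varrho E_a),\qquad E_a=3^{-n}|a\rangle\langle a|.
\end{equation*}
A \textit{protocol} measures copies one after another, may toss coins, stops after $T$ copies, and reports a density matrix $\hat\varrho$.
We call it \textit{exact} on a set $\CK$ of states if, for all $\varrho\in\CK$, it stops almost surely and $\E_\varrho\hat\varrho=\varrho$.

If $\CK$ has nonempty interior in the state space, $T$ cannot be bounded.
Otherwise $\E_\varrho\hat\varrho-\varrho$ would be a polynomial in $\varrho$ that vanishes on an open set and hence everywhere, contradicting Ref.~\cite{Bias}.
The relevant cost is therefore $\E_\varrho T$.

\textit{Required number of measurements.---}For a state of full rank, let $F(H)=\sum_aE_a\Tr(E_aH)/p_a$.
The linear estimator of least variance at $\varrho$ assigns the matrix $X_a=F^{-1}(E_a)/p_a$ to the outcome $a$~\cite{Scott,DAriano}.
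Its second moments define the map
\begin{equation*}
\CV_\varrho(C)=\sum_ap_a\,X_aCX_a .
\end{equation*}
For a positive definite matrix $A$ we set
\begin{equation}
N_\star(\varrho;A)=\min\{\Tr B:\ B>0,\ \CV_\varrho(B^{-1})\le A\}
\label{eq:sdp}
\end{equation}
and $N_\star(\varrho)=N_\star(\varrho;\varrho)$.
Introducing a variable $C\ge B^{-1}$ turns Eq.~(\ref{eq:sdp}) into a semidefinite program.

Throughout, $q\in(0,1)$ is fixed, $\lambda=(1-q)/d$, and numbers in matrix expressions stand for multiples of $\id$.
The states~(\ref{eq:model}) with arbitrary $\sigma$ are those with $\varrho\ge\lambda$.

\begin{theorem}\label{thm:main}
In the Pauli scheme the following holds for large $n$, with $o(1)$ terms that depend only on $n$ and $q$.

(a) Let a protocol be exact on a convex set $\CK$ with nonempty interior. At every $\varrho\in\CK$ with $\varrho\ge\lambda$,
\begin{equation*}
\E_\varrho T\ge(1-o(1))\,N_\star(\varrho).
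\end{equation*}

(b) For every $A\ge\lambda$ with $\Tr A<1$, there is a protocol that is exact on $\{\varrho:\varrho\ge A\}$ and satisfies $\E_\varrho T\le(1+o(1))N_\star(\varrho;A)$ on this set.
If, in addition, all nonzero eigenvalues of $\varrho-A$ are at least $0.7^n$, the same protocol satisfies
\begin{equation*}
\E_\varrho T\le(1+o(1))\,N_\star(\varrho).
\end{equation*}
\end{theorem}

For $A=\lambda$, the protocol is told only the noise level, and it is exact for all states~(\ref{eq:model}), whatever the rank of $\sigma$.
It is asymptotically optimal at each of them for which the nonzero eigenvalues of $q\sigma$ are at least $0.7^n$.
This includes every pure $\sigma$, such as GHZ, W, and Dicke states.
Other choices of $A$ describe known colored noise.
The choice $A=(1-1/n)\varrho$, with a slightly larger $q$, shows that (a) is sharp at \textit{every} $\varrho\ge\lambda$ if exactness is demanded only in a neighborhood of $\varrho$.

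For all $\varrho\ge\lambda$, we show in SM~1 that
\begin{equation}
(1-q)10^n\le N_\star(\varrho)\le N_\star(\varrho;\lambda)\le\frac{12^n}{1-q}.
\label{eq:range}
\end{equation}
The exponential rate does depend on the state.
It is $10$ in Corollary~\ref{cor:typical} below, and at least $10.44$ for an example in SM~6.

\textit{Different tomography schemes.---}One may hope to do better by adapting the local bases to earlier results.
We call a measurement on one copy \textit{separable} if it has finitely many outcomes and each of its elements is a nonnegative combination of projectors on product vectors.
The next bound holds for every $n$, and also covers a fixed schedule of Pauli settings.

\begin{theorem}\label{thm:sep}
Let a protocol use adaptively chosen separable measurements on single copies, and let it be exact on a convex set $\CK$ with nonempty interior.
At every $\varrho\in\CK$ of full rank,
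\begin{equation}
\E_\varrho T\ge5^n\beta(\varrho)\Tr\varrho^{-1}-2.8^n,
\label{eq:sep}
\end{equation}
where $\beta(\varrho)$ is the minimum of $\langle a|\varrho|a\rangle$ over all unit product vectors.
\end{theorem}

For any pure state mixed with white noise, this gives $\E_\varrho T\ge10^n-5^n-2.8^n$, which exceeds $983\,000$ for six qubits.
For typical states of moderate rank, Eq.~(\ref{eq:sep}) meets the upper bound of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:typical}
Let $\sigma$ in Eq.~(\ref{eq:model}) be maximally mixed on a Haar-random subspace of dimension $r$, where $n^3\le r\le d/n$.
With probability $1-o(1)$, the infimum of $\E_\varrho T$ over protocols that are exact on all states~(\ref{eq:model}) equals
\begin{equation}
(1+o(1))\,\frac{10^n}{1-q},
\label{eq:typical}
\end{equation}
both in the Pauli scheme and with adaptive separable measurements on single copies.
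\end{corollary}

This is less than the estimate~(\ref{eq:knips}) by a factor of $4/(1-q)$, which is $20$ for the value $q=0.8$ used in Ref.~\cite{Knips}, although the result is now physical with certainty.

\textit{Origin of the lower bound.---}Let $W=\sum_{i\le T}(X_{a_i}-\varrho)$ be the accumulated noise.
As $\hat\varrho\ge0$, every Hermitian $C$ satisfies
\begin{equation}
\E\big[(\id-WC)\,\hat\varrho\,(\id-CW)\big]\ge0.
\label{eq:square}
\end{equation}
The terms linear in $W$ are fixed by the first derivative of the identity $\E_\varrho\hat\varrho=\varrho$, as in the sequential Cram\'er--Rao bound~\cite{Wolfowitz}.
Following Bhattacharyya~\cite{Bhattacharyya}, we also use the second derivative.
It vanishes, and this removes all products of two different copies from the quadratic term.
What remains is governed by $B=\E[T\hat\varrho]$, whose trace is $\E T$.
For $C=B^{-1}$, Eq.~(\ref{eq:square}) becomes the constraint $\CV_\varrho(B^{-1})\le\varrho$, up to errors that we bound in SM~2.

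\textit{Obtaining the estimate.---}Equality in Eq.~(\ref{eq:square}) suggests reporting those eigenvectors of a rescaled sum of the data whose eigenvalue is close to $1$.
Given a feasible $B$, we form the random walk $S_N=y_1+\dots+y_N$, where
\begin{equation*}
y_i\approx x_i(1+x_i)^{-1},\qquad x_i\approx B^{-1/2}X_{a_i}B^{-1/2}.
\end{equation*}
The constraint on $B$, imposed with a small margin, makes the drift $\E y\approx\E x-\E x^2$ positive definite.
All eigenvalues of $S_N$ therefore pass the level $1$ sooner or later.
With a narrow bump function $g\ge0$ at this level, put
\begin{equation}
\Omega_N=\frac{B^{1/2}g(S_N)B^{1/2}}{N(N-1)}\ \ge0 .
\label{eq:Omega}
\end{equation}
The renewal theorem of SM~3 implies
\begin{equation*}
\sum_N\E\,\Omega_N\approx\varrho,\qquad\sum_NN\,\E\,\Omega_N\approx B.
\end{equation*}
We stop at time $N$ with probability $\Tr\Omega_N$ and report $\Omega_N/\Tr\Omega_N$.
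This takes about $\Tr B$ copies on average.
With the precise definitions of SM~4, the bias is smaller than any power of $1/d$.
A short pilot run supplies $X_a$ and $B$, and a rarely used correction removes the remaining bias, see SM~5.

\textit{Conclusions.---}A known admixture of white noise makes physical and unbiased estimates compatible, and for many qubits Eq.~(\ref{eq:sdp}) gives their price in the Pauli scheme.
For the typical states of Corollary~\ref{cor:typical}, it grows with the inverse of the noise fraction, rather than with the inverse square as in Eq.~(\ref{eq:knips}).
Our theorems make no statement about the accuracy of a single run.
However, averages of independent runs stay physical and unbiased and converge to $\varrho$.
The upper bounds are asymptotic, with error terms that decay slowly, and they count copies, not classical computation.
Good protocols for the qubit numbers of present experiments remain to be found.

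\clearpage
\onecolumngrid

\section*{\large Supplemental Material}

We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt, and trace norms, and $\|\cdot\|_{L^k}$ for norms of random variables.
Besides textbook facts, we use the following three inequalities.
\begin{itemize}
\item[(I1)] \textit{Matrix Bernstein inequality}~\cite{Tropp12}. For i.i.d.\ Hermitian $d\times d$ matrices with $\|Y_i\|\le R$ and $\|\E Y_i^2\|\le v$, the probability of $\|\sum_{i\le N}(Y_i-\E Y_i)\|\ge t$ is at most $2d\exp[-t^2/(2Nv+2Rt)]$.
\item[(I2)] For bounded i.i.d.\ Hermitian $Y_i$, the sequence $\Tr\exp(\sum_{i\le N}Y_i-N\log\E e^{Y_1})$ is a supermartingale~\cite{Tropp11}.
\item[(I3)] \textit{Burkholder--Rosenthal inequality}~\cite{Pinelis}. For martingale differences $D_i$ in a Hilbert space and $k\ge2$, the norm $\|\sum_iD_i\|_{L^k}$ is at most a constant depending on $k$ times $\|\sum_i\E_{i-1}|D_i|^2\|_{L^{k/2}}^{1/2}+(\sum_i\E|D_i|^k)^{1/k}$.
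\end{itemize}

\section{SM~1: Linear estimators}

A \textit{frame} is a family of Hermitian matrices $X_a$ with $\sum_a\Tr(E_aH)X_a=H$ for all $H$.
For positive weights $\pi_a$, define
\begin{equation*}
F_\pi(H)=\sum_a\frac{E_a\Tr(E_aH)}{\pi_a},\qquad X^\pi_a=\frac{F_\pi^{-1}(E_a)}{\pi_a},\qquad\CV_\pi(C)=\sum_a\pi_aX_a^\pi CX_a^\pi ,
\end{equation*}
so that $\CV_\varrho=\CV_p$.
Clearly $X^\pi$ is a frame.
Any other frame $X$ satisfies $\sum_aE_a\otimes(X_a-X_a^\pi)=0$, and hence $\sum_a\pi_aX_a^\pi\otimes(X_a-X_a^\pi)=0$.
Thus $X^\pi$ minimizes $\sum_a\pi_aQ(X_a)$ among all frames, for every nonnegative quadratic form $Q$.
This is the Gauss--Markov property~\cite{Scott,DAriano}.
In particular,
\begin{equation}
\pi\le c\,\pi'\quad\Longrightarrow\quad\CV_\pi(C)\le c\,\CV_{\pi'}(C)\quad\text{for all }C\ge0.
\label{eq:monotone}
\end{equation}

Linear inversion uses the frame $\Xl_a=\bigotimes_j(3|a_j\rangle\langle a_j|-\id)$, which equals $X^\pi$ for uniform $\pi$.
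It has $\|\Xl_a\|=2^n$ and $\|\Xl_a\|_2^2=5^n$.
Each single-qubit factor obeys $X^2=X+2$.
Denoting by $\varrho_J$ the reduced state of the qubits in $J$, we obtain, as in Ref.~\cite{Guta},
\begin{equation}
\CV_\varrho(\id)\le V(\varrho):=\E(\Xl)^2=\sum_{J\subseteq\{1,\dots,n\}}2^{n-|J|}\varrho_J\otimes\id\le3^n,\qquad V(\id/d)=2.5^n .
\label{eq:V}
\end{equation}

\begin{lemma}\label{lem:frame}
Let $\varrho\ge\lambda/2$ and $p/2\le\pi\le2p$. Under $\varrho$, the frame $X=X^\pi$ satisfies, for all Hermitian $H$,
\begin{equation*}
\E X^2\le4\cdot3^n,\qquad\E\|X\|_2^2\le4\cdot5^n,\qquad\E(\Tr HX)^2\le4\cdot2^n\|H\|_2^2,\qquad\max_a\|X_a\|_2^2\le\frac{8\cdot12^n}{1-q}.
\end{equation*}
\end{lemma}

\begin{proof}
By the Gauss--Markov property, $\E Q(X)\le4\,\E Q(\Xl)$, which gives the first two bounds.
For the third we need $\E(\Tr H\Xl)^2\le2^n\|H\|_2^2$, a bound familiar from classical shadows~\cite{HKP}.
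By linearity we may take $\varrho=|\psi\rangle\langle\psi|$.
The left side is then the sum of the squared overlaps of $|\psi\rangle\otimes H$ with the vectors $3^{-n/2}|a\rangle\otimes\Xl_a$.
Their Gram matrix is the $n$th tensor power of the $6\times6$ matrix $\frac32\delta_{ab}+\frac16\langle a|b\rangle$, whose norm is $2$.
This proves the third bound.
Taking $H=X_a$ in it gives $p_a\|X_a\|_2^2\le4\cdot2^n$, and $p_a\ge(1-q)6^{-n}/2$.
\end{proof}

We can now prove Eq.~(\ref{eq:range}).
By Eq.~(\ref{eq:V}), $B=\|V(\varrho)\|/\lambda$ is feasible for $A=\lambda$, so
\begin{equation}
N_\star(\varrho;\lambda)\le\frac{4^n\|V(\varrho)\|}{1-q}\le\frac{12^n}{1-q}.
\label{eq:upperV}
\end{equation}
If $\varrho\ge\lambda$ and $\CV_\varrho(B^{-1})\le\varrho$, comparison with uniform weights in Eq.~(\ref{eq:monotone}) gives $1\ge(1-q)2.5^n\Tr B^{-1}\ge(1-q)10^n/\Tr B$.

\section{SM~2: Proof of the lower bounds}

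\subsection{Two identities for exact protocols}

Consider any protocol with adaptively chosen measurements on single copies, exact on a convex set $\CK$ with nonempty interior.
Let $\varrho\in\CK$ have full rank.
We may assume $\E T<\infty$, all expectations being taken under $\varrho$.
If $E^{(i)}$ is the measurement element observed on copy $i$, put $s_i=E^{(i)}/\Tr(\varrho E^{(i)})-\id$.
These matrices are bounded martingale differences, and $\Tr\varrho s_i=0$.
Sums over $i$ and $j$ run from $1$ to $T$.

\begin{lemma}\label{lem:score}
For all Hermitian $H$ and $H'$,
\begin{equation*}
\E\Big[\hat\varrho\sum_i\Tr(Hs_i)\Big]=H-\varrho\Tr H,\qquad
\E\Big[\hat\varrho\sum_{i\ne j}\Tr(Hs_i)\Tr(H's_j)\Big]=0 .
\end{equation*}
\end{lemma}

\begin{proof}
First let $\varrho+H\in\CK$, and put $\xi_i=\Tr Hs_i$.
For $0<t\le1$, the likelihood ratio of $\varrho+tH$ with respect to $\varrho$ is $\Lambda_t=\prod_i(1+t\xi_i)$.
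Exactness gives $\E[\hat\varrho\Lambda_t]=\varrho+tH$ and $\E\Lambda_t=1$.
Write $\Lambda_t=1+t\sum_i\xi_i+t^2Z_t$.
As $t\to0$, $Z_t$ tends almost surely to $Z_0=\sum_{i<j}\xi_i\xi_j$.
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $Z_t\ge-\sum_i\xi_i^2$ for small $t$.

Wald's identities $\E\sum_i\xi_i=0$ and $\E(\sum_i\xi_i)^2=\E\sum_i\xi_i^2<\infty$ show that $\E Z_t=\E Z_0=0$.
Scheff\'e's lemma, applied to $Z_t+\sum_i\xi_i^2\ge0$, yields $Z_t\to Z_0$ in $L^1$.
From $H=\E[\hat\varrho\sum_i\xi_i]+t\,\E[\hat\varrho Z_t]$ we conclude that $\E[\hat\varrho\sum_i\xi_i]=H$ and $\E[\hat\varrho Z_0]=0$.

These are polynomial identities in $H$, valid on an open set of traceless matrices and hence on all of them.
For general $H$, apply them to $H-\varrho\Tr H$.
Polarization gives the case $H'\ne H$.
\end{proof}

Let $\CL$ be a linear map on Hermitian matrices, $f_i=\CL(s_i)$, and $W=\sum_if_i$.
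Expanding $s_i$ in an orthonormal Hermitian basis $e_k$, we obtain for every fixed matrix $C$
\begin{equation}
\E[WC\hat\varrho]=\sum_k\CL(e_k)Ce_k-\CL(\id)C\varrho,\qquad
\E[WC\hat\varrho CW]=\E\sum_if_iC\hat\varrho Cf_i .
\label{eq:W}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Take $\CL=F^{-1}$.
Since $F(\varrho)=\id$, we have $f_i=X_{a_i}-\varrho$.
Moreover, $\sum_kF^{-1}(e_k)\otimes e_k=\sum_ap_aX_a\otimes X_a$.
Hence $\E[WC\hat\varrho]=\bar\CV(C)$, where $\bar\CV(C)=\CV_\varrho(C)-\varrho C\varrho=\E[f_1Cf_1]$.
Equation~(\ref{eq:square}) becomes
\begin{equation}
2\bar\CV(C)\le\varrho+\E\sum_if_iC\hat\varrho Cf_i .
\label{eq:sos}
\end{equation}
Let $\eta=1/n$, $B=(1+\eta)\E[T\hat\varrho]+\eta5^n$, and $C=B^{-1}$.
Fix a unit vector $u$.
The matrices $Y_i=Cf_i|u\rangle\langle u|f_iC$ are i.i.d.\ and positive, and by Lemma~\ref{lem:frame} they are bounded by $R=O(n^2\,0.48^n)$.
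Convexity of the exponential gives $\log\E e^{\eta Y_1/R}\le(e^\eta-1)\E Y_1/R\le\eta(1+\eta)\E Y_1/R$.
By (I2), optional stopping, and Jensen's inequality, the largest eigenvalue of $\sum_iY_i-(1+\eta)T\,\E Y_1$ has expectation at most $R\log d/\eta$.
As $\hat\varrho$ is a state,
\begin{equation*}
\langle u|\,\E\sum_if_iC\hat\varrho Cf_i\,|u\rangle=\E\Tr\Big(\hat\varrho\sum_iY_i\Big)\le\Tr(B\,\E Y_1)+\frac{R\log d}{\eta}=\langle u|\bar\CV(C)|u\rangle+O(n^4\,0.48^n).
\end{equation*}
The last term is $o(\lambda)$, and $\varrho C\varrho\le n5^{-n}\varrho$.
Equation~(\ref{eq:sos}) therefore gives $\CV_\varrho(B^{-1})\le(1+o(1))\varrho$.
Thus $N_\star(\varrho)\le(1+o(1))\Tr B=(1+o(1))(\E T+10^n/n)$.
By Eq.~(\ref{eq:range}), the term $10^n/n$ is $o(N_\star(\varrho))$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

After refining the measurements, each $E^{(i)}$ is a multiple of the projector on a product vector $|a_i\rangle$.
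Let $\CL$ and $\CL'$ be the $n$th tensor powers of the single-qubit maps $H\mapsto3H-\Tr H$ and $H\mapsto3H+\Tr H$.
Then $\CL(|a\rangle\langle a|)^2=\CL'(|a\rangle\langle a|)$ for every unit product vector, $\CL(\id)=\id$, and $\CL'(\id)=5^n$.
For $f_i=\CL(s_i)$ and $\beta=\beta(\varrho)$, this implies
\begin{equation*}
(f_i+1)^2=\frac{\CL'(s_i+1)}{\langle a_i|\varrho|a_i\rangle}\le\frac{\CL'(s_i)+5^n}{\beta}.
\end{equation*}
In the Pauli basis one finds $\sum_k\CL(e_k)e_k=5^n$ and $\sum_k\CL'(e_k)e_k=7^n$.
Equation~(\ref{eq:W}), applied to both maps, gives $\E[(W+1)\hat\varrho]=5^n\id$ and
\begin{equation*}
\E\Tr\big[(W+1)^2\hat\varrho\big]=\E\sum_i\Tr\big[(f_i+1)^2\hat\varrho\big]-\E T+1\le\frac{5^n\,\E T+14^n-5^n}{\beta}+1 .
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
(5^n\Tr\varrho^{-1})^2=\big|\E\Tr[(W+1)\hat\varrho\varrho^{-1}]\big|^2\le\E\Tr\big[(W+1)^2\hat\varrho\big]\;\E\Tr\big[\varrho^{-2}\hat\varrho\big],
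\end{equation*}
and the last factor equals $\Tr\varrho^{-1}$.
Together, $\E T\ge5^n\beta\Tr\varrho^{-1}-2.8^n+1-\beta5^{-n}$, which implies Eq.~(\ref{eq:sep}). \qed

\section{SM~3: A renewal theorem for Hermitian matrices}

By Blackwell's theorem~\cite{Blackwell}, a scalar nonlattice random walk with drift $\mu>0$ spends on average a time $1/\mu$ per unit length at high levels.
We prove a quantitative version for noncommuting steps.
We write $\psi(c)=\int\hat\psi(t)e^{itc}\rd t$.

\begin{lemma}\label{lem:renewal}
Let $y,y_1,y_2,\dots$ be i.i.d.\ Hermitian $d\times d$ matrices taking finitely many values, $S_N=y_1+\dots+y_N$, and $\mu=\E y$.
Assume that
\begin{equation*}
\|y\|\le R,\qquad\|\E y^2\|\le v,\qquad\mu\ge m>0,\qquad\E y^2\le\kappa\mu\quad(\kappa\ge1).
\end{equation*}
Let $K\ge1$ be an integer with $KR<1/2$, let $\psi$ be smooth with support in $[1,2]$, and let $Z$ be Hermitian with $\|Z\|\le1/2$. Then
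\begin{equation*}
\Big\|\sum_{N\ge0}\E\,\psi(Z+S_N)-\mu^{-1}\!\int\psi(c)\rd c\Big\|\le{\rm const}(K,\kappa)\,\frac dm\Big(\frac{Rv+R^7}{m}\Big)^K\int(1+|t|)^{7K}|\hat\psi(t)|\rd t .
\end{equation*}
\end{lemma}

The proof compares the walk with a Brownian motion, for which the formula turns out to be exact.

\subsection{Expansion around Brownian motion}

For a smooth matrix-valued function $f$ of a Hermitian matrix, put
\begin{equation*}
\mathcal Pf(Z)=\E f(Z+y),\qquad\mathcal Df(Z)=f'(Z)[\mu]+\tfrac12\E f''(Z)[y,y],\qquad\CR=\mathcal P-1-\mathcal D .
\end{equation*}
Let $G$ be a centered Gaussian Hermitian matrix with $\E\,G\otimes G=\E\,y\otimes y$.
Then $e^{t\mathcal D}f(Z)=\E f(Z+t\mu+\sqrt t\,G)$.

Let $\alpha=1/(2\kappa)$ and $w(Z)=\Tr e^{-\alpha Z}$.
We have $\E e^{-\alpha y}\le1-\alpha\mu+\alpha^2\E y^2\le1-\alpha m/2$.
The Golden--Thompson inequality, and its infinitesimal form $w''(Z)[y,y]\le\alpha^2\Tr(e^{-\alpha Z}y^2)$, give
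\begin{equation}
\mathcal Pw\le(1-\alpha m/2)\,w,\qquad e^{t\mathcal D}w\le e^{-\alpha mt/2}\,w .
\label{eq:lyapunov}
\end{equation}
Consider the space of smooth $f$ for which $f$ and each of its derivatives is $O(w)$.
It contains $Z\mapsto\psi(Z)$, which has bounded derivatives and vanishes for $Z>2$.
By Eq.~(\ref{eq:lyapunov}), the operators $\CU=\sum_{N\ge0}\mathcal P^N$ and $\CG=\int_0^\infty e^{t\mathcal D}\rd t$ act on this space and invert $1-\mathcal P$ and $-\mathcal D$.
Each increases $\sup_Z\|f(Z)\|/w(Z)$ by a factor of at most $4\kappa/m$.
All these operators are built from averages of translations and from derivatives, so they commute.
Iterating $\CU=\CG+\CU\CR\CG$ gives
\begin{equation}
\CU\psi=\sum_{k=0}^{K-1}\CR^k\CG^{k+1}\psi+\CU\CG^K\CR^K\psi .
\label{eq:expansion}
\end{equation}

\subsection{The Brownian terms}

Let $Z<1$ and $Q(r)=Z+rG+r^2\mu$.
Substituting $t=r^2$ and using that $G$ and $-G$ have the same law, we find
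\begin{equation*}
\CG^{k+1}\psi(Z)=\int_0^\infty\frac{t^k}{k!}e^{t\mathcal D}\psi(Z)\,\rd t=\frac1{k!}\,\E\int_{-\infty}^\infty|r|^{2k+1}\psi(Q(r))\,\rd r .
\end{equation*}
We evaluate the last integral for fixed $G$.
Let $c\in[1,2]$.
For every unit vector $u$, the quadratic polynomial $\langle u|Q(r)-c|u\rangle$ has a positive leading and a negative constant coefficient, so its roots are real.
Such matrix polynomials are called hyperbolic and go back to Duffin~\cite{Duffin}.
It follows that $(Q(r)-c)^{-1}$ has only real poles.

For real $r$, choose analytic eigenvalues $\ell_j(r)$ and orthonormal eigenvectors $u_j(r)$ of $Q(r)$, as Rellich's theorem allows.
Wherever $\ell_j(r)=c$,
\begin{equation*}
r\,\ell_j'(r)=\langle u_j|rG+2r^2\mu|u_j\rangle=\langle u_j|c-Z+r^2\mu|u_j\rangle>0 .
\end{equation*}
Thus $\ell_j'(r)$ has the sign of $r$, and the sum of the residues of $r^{2k+1}(Q(r)-c)^{-1}$ is
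\begin{equation*}
P_k(c)=\sum_j\ \sum_{r:\,\ell_j(r)=c}\frac{|r|^{2k+1}}{|\ell_j'(r)|}\,|u_j(r)\rangle\langle u_j(r)| .
\end{equation*}
The change of variables $c=\ell_j(r)$ gives $\int|r|^{2k+1}\psi(Q(r))\rd r=\int\psi(c)P_k(c)\rd c$.
On the other hand, the sum of the residues can be read off at infinity.
It is the coefficient of $r^{-2k-2}$ in
\begin{equation*}
(Q(r)-c)^{-1}=r^{-2}\mu^{-1}\sum_{l\ge0}\Big[-\Big(\frac Gr+\frac{Z-c}{r^2}\Big)\mu^{-1}\Big]^l .
\end{equation*}
Hence $P_0=\mu^{-1}$, and $P_k$ is a polynomial of degree at most $k$ in $Z$.

On the set $\{Z<1\}$, therefore, $\CG\psi=\mu^{-1}\int\psi$, and $\CG^{k+1}\psi$ is a polynomial of degree at most $k$.
The operator $\CR$ lowers the degree of a polynomial by at least three, and it uses only arguments within distance $R$.
For $\|Z\|\le1/2$, all terms with $1\le k<K$ in Eq.~(\ref{eq:expansion}) thus vanish.

\subsection{The remainder}

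We bound $\CR^K$ on the function $e^{itZ}$.
Expand $\E e^{it(Z+y_1+\dots+y_K)}$ in its Dyson series around $Z$.
The terms are words in the $y_j$, separated by deterministic unitaries.
The words that contain each $y_j$ exactly $l_j$ times carry the total weight $\prod_j|t|^{l_j}/l_j!$.
The function $\CR^Ke^{itZ}$ consists of the terms with all $l_j\ge3$.

The expectation of such a word has norm at most $\prod_jvR^{l_j-2}$, by a row and column factorization in the spirit of Ref.~\cite{Buchholz}.
To see this, let $y$ take the value $y^{(a)}$ with probability $p_a$, and introduce one auxiliary space for each $j$.
Replace the rightmost occurrence of $y_j$ by $\sum_a\sqrt{p_a}\,y^{(a)}\otimes|a\rangle$, the leftmost by its adjoint, and the others by $\sum_ay^{(a)}\otimes|a\rangle\langle a|$, where the $|a\rangle$ here form an orthonormal basis.
The resulting product is the expectation of the word, and these factors have norms at most $\sqrt v$, $\sqrt v$, and $R$.

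For $|t|R\le1$, this gives $\|\CR^Ke^{itZ}\|\le(|t|^3Rv)^K$.
For $|t|R>1$, the definition of $\CR$ gives directly $\|\CR^Ke^{itZ}\|\le(2+|t|R+t^2R^2/2)^K\le(4|t|^7R^7)^K$.
Consequently, for all $Z$,
\begin{equation*}
\|\CR^K\psi(Z)\|\le4^K(Rv+R^7)^K\int(1+|t|)^{7K}|\hat\psi(t)|\rd t .
\end{equation*}
Moreover, $\CR^K\psi(Z)=0$ if $Z>3$, while $w(Z)\ge e^{-3/2}$ otherwise.
Applying $\CU\CG^K$ costs a factor $(4\kappa/m)^{K+1}$, and $w(Z)\le2d$ for $\|Z\|\le1/2$.
This proves Lemma~\ref{lem:renewal}. \qed

\section{SM~4: The stopping rule}

Fix $\epsilon\in(0,1/10)$ and let $n$ be large.
In this section and the next, $\lesssim$ hides constants that may depend on $\epsilon$, $q$, and the order of a moment, but not on $n$, $A$, $\varrho$, $X$, or $B$.
A quantity is \textit{negligible} if it is $O(d^{-K})$ for every $K$, with the same uniformity.

In this section, we assume that $\varrho$ and $X$ are as in Lemma~\ref{lem:frame}, and that $B$ satisfies
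\begin{align}
\epsilon\,5^n\le B&\le\frac{6^n}{\epsilon(1-q)},\label{eq:Bbox}\\
\E[XB^{-1}X]&\le(1-\epsilon)\varrho .\label{eq:Bdrift}
\end{align}
The rule below uses $X$ and $B$, but not $\varrho$.

\subsection{Definition}

Fix a smooth $\phi\ge0$ with support in $[1,1+\epsilon]$ and $\int\phi(c)c^{-1}\rd c=1$. Put
\begin{equation*}
g(c)=c\,\phi(c),\qquad h(t)=\int\phi(c)\frac{t}{c-t}\,\rd c,\qquad\zeta=0.832^n,\qquad N_1=\lceil\epsilon5^n/2\rceil,\qquad N_2=n^212^n .
\end{equation*}
For $t<1$, the function $h$ is increasing and obeys $t\le h(t)\le t/(1-t)$.
In particular, $h^{-1}$ is defined on $[-1/4,1/4]$.
From the outcome $a_i$ we compute
\begin{equation*}
x_i=B^{-1/2}(X_{a_i}-\zeta/d)B^{-1/2},\qquad y_i=h^{-1}(x_i).
\end{equation*}
We define $S_N=y_1+\dots+y_N$ and $\Omega_N$ as in Eq.~(\ref{eq:Omega}), and draw $U$ uniformly from $[0,1]$.
\begin{itemize}
\item If $U>1-\zeta/2$, report $\id/d$. We call this the \textit{reserved branch}.
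\item Otherwise, stop at the first $N\in[N_1,N_2]$ with $\sum_{j=N_1}^N\Tr\Omega_j\ge U$, and report $\Omega_N/\Tr\Omega_N$. If there is no such $N$, stop after $N_2$ copies and report $\id/d$.
\end{itemize}

\begin{lemma}\label{lem:rule}
This rule has negligible bias, and uses on average at most $(1+2\epsilon)\Tr B+o(10^n)$ copies.
\end{lemma}

\subsection{Mean of the weights}

Lemma~\ref{lem:frame} and Eq.~(\ref{eq:Bbox}) give
\begin{equation}
\|x\|_2^2\lesssim0.48^n,\qquad\E\|x\|_2^2\lesssim0.2^n,\qquad\|\E x^2\|\lesssim0.12^n,\qquad\E(\Tr Hx)^2\lesssim0.08^n\|H\|_2^2 .
\label{eq:x}
\end{equation}
So $y$ is well defined, $x-(1+o(1))x^2\le y\le x$, and $y^2\le2x^2$.
Let $M=B^{-1/2}\varrho B^{-1/2}$.
Since $\zeta/d=o(\lambda)$, we have $(1-o(1))M\le\E x\le M$.
By Eq.~(\ref{eq:Bdrift}), $\E x^2\le(1-\epsilon+o(1))M$.
Hence $\mu=\E y$ satisfies $\epsilon M/2\le\mu\le M$.

Lemma~\ref{lem:renewal} therefore applies with $\kappa=4/\epsilon$ and with $R$, $v$, $m$ equal to constants times $0.48^{n/2}$, $0.12^n$, $12^{-n}$.
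As $0.48^3<0.12$, its small parameter is
\begin{equation*}
\frac{Rv+R^7}{m}\lesssim(1.44^2\cdot0.48)^{n/2}=0.995328^{n/2}.
\end{equation*}
Since $K$ is arbitrary, the error in Lemma~\ref{lem:renewal} is negligible.
We write $\simeq$ for equality up to a negligible error.

Next we derive a matrix version of the harmonic renewal theorem~\cite{Greenwood}.
For a fixed smooth $\psi$ with support in $[1,2]$ and for $\|Z\|\le1/4$,
\begin{equation}
\sum_{N\ge1}\frac1N\,\E\,\psi(Z+S_N)\simeq\int\psi(c)(c-Z)^{-1}\rd c .
\label{eq:harmonic}
\end{equation}
Indeed, let $\psi_k(c)=\psi(c)c^{-k}$.
Iterating $\psi_k(Z+S)=(Z+S)\psi_{k+1}(Z+S)$ gives $\psi(Z+S)=\sum_{k\ge0}Z^kS\,\psi_{k+1}(Z+S)$.
By exchangeability of the steps and Lemma~\ref{lem:renewal},
\begin{equation*}
\sum_{N\ge1}\frac1N\E\big[S_N\psi_{k+1}(Z+S_N)\big]=\E\Big[y\sum_{N\ge0}\psi_{k+1}(Z+y+S_N)\Big]\simeq\mu\,\mu^{-1}\!\int\psi_{k+1}(c)\rd c .
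\end{equation*}
For each $K$, the error bound grows polynomially in $k$, so it can be summed against $\|Z\|^k$.
This proves Eq.~(\ref{eq:harmonic}).

We use exchangeability once more, followed by Eq.~(\ref{eq:harmonic}) with $Z=y$:
\begin{equation*}
\sum_{N\ge2}\frac{\E[S_N\phi(S_N)]}{N(N-1)}=\E\Big[y\sum_{N\ge1}\frac1N\phi(y+S_N)\Big]\simeq\E\,h(y)=\E\,x .
\end{equation*}
Times outside $[N_1,N_2]$ contribute negligibly to this sum.
For $N<N_1$ we have $\|N\mu\|\le1/2$ and $Nv\lesssim0.6^n$, so by (I1) the matrix $g(S_N)$ vanishes except with negligible probability.
For $N>N_2$ we use Eq.~(\ref{eq:lyapunov}), which gives $\E\|g(S_N)\|\lesssim d\,e^{-\alpha mN/2}$, together with $mN_2\gtrsim n^2$.
Thus
\begin{equation}
\sum_{N=N_1}^{N_2}\E\,\Omega_N\simeq\varrho-\zeta/d,\qquad
\sum_{N=N_1}^{N_2}N\,\E\Tr\Omega_N\le(1+2\epsilon)\Tr B .
\label{eq:means}
\end{equation}
The second relation follows from Eq.~(\ref{eq:harmonic}) with $\psi=g$ and $Z=0$, because $\int\phi\le1+\epsilon$.

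\subsection{Concentration of the total weight}

Let $\omega=\sum_{N=N_1}^{N_2}\Tr\Omega_N$, so that $\E\omega\simeq1-\zeta$.
We show that $\omega\le1-\zeta/2$ except with negligible probability.

Put $\Phi(S)=\Tr Bg(S)$, and let $\nu(S)$ be the number of eigenvalues of $S$ that are at least $1$.
Write $\Phi'(S)[y]=\Tr Hy$.
The Fourier representation of $g$ and Duhamel's formula give $\|H\|\lesssim\|B\|$ and $|\Phi''(S)[y,y]|\lesssim\|B\|\|y\|_2^2$.
In an eigenbasis of $S$, the entries of $H$ are those of $B$ multiplied by divided differences of $g$.
These vanish if both eigenvalues are below $1$, so $\|H\|_2^2\lesssim\|B\|^2\nu(S)$.

Fix $N\ge N_1$ and $i\le N$.
Let $\delta_i=\Phi(S_N)-\Phi(S_N-y_i)$ and $\nu_i=1+\nu(S_N-y_i)$.
Since $\|y-x\|_1\le2\|x\|_2^2$, Taylor's formula gives $|\delta_i-\Tr H_ix_i|\lesssim6^n\|x_i\|_2^2$.
Here $H_i$ is the gradient at $S_N-y_i$, which is independent of $x_i$.
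By Eq.~(\ref{eq:x}),
\begin{equation*}
\delta_i^2\lesssim36^n\,0.48^n\,\nu_i,\qquad\E\big[\delta_i^2\,\big|\,(x_j)_{j\ne i}\big]\lesssim36^n\,0.096^n\,\nu_i .
\end{equation*}
By Weyl's inequalities,
\begin{equation*}
\nu_i\le1+2N\Tr\mu+4\Big\|\sum_{j\ne i}(y_j-\mu)\Big\|_2^2 .
\end{equation*}
We have $\Tr\mu\le\Tr M\lesssim5^{-n}$, $\E\|y\|_2^2\lesssim5^{-n}$, $\|y\|_2\le1$, and $N5^{-n}\gtrsim1$.
So (I3) gives $\|\nu_i\|_{L^k}\lesssim N5^{-n}$ for every fixed $k$.

The Doob martingale of $\Phi(S_N)$ has the differences $(\E_i-\E_{i-1})\delta_i$, where $\E_i$ conditions on the first $i$ outcomes.
Conditional Jensen and a second application of (I3) give
\begin{equation*}
\|\Phi(S_N)-\E\Phi(S_N)\|_{L^k}\lesssim6^n(N5^{-n})^{1/2}\big(N^{1/2}\,0.096^{n/2}+N^{1/k}\,0.48^{n/2}\big)\lesssim N^{1+1/k}\,\theta^n ,
\end{equation*}
where $\theta^2=36\cdot0.096/5=0.6912<0.832^2$.
Dividing by $N(N-1)$ and summing, we obtain $\|\omega-\E\omega\|_{L^k}\lesssim N_2^{1/k}\theta^n$.
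The probability of $|\omega-\E\omega|>\zeta/3$ is thus $\lesssim N_2(\theta/0.832)^{nk}$ for every $k$, which is negligible.

\subsection{Proof of Lemma~\ref{lem:rule}}

Condition on the outcomes of all $N_2$ copies, whether they are used or not.
If $\omega\le1-\zeta/2$, the rule reports $\Omega_N/\Tr\Omega_N$ with probability $\Tr\Omega_N$, and the mean report is $\sum_N\Omega_N+(1-\omega)/d$.
The opposite case has negligible probability, and $\omega$ is always bounded by a power of $d$.
By Eq.~(\ref{eq:means}), the bias is negligible.

In either case, the threshold $U$ is first reached at time $N$ with conditional probability at most $\Tr\Omega_N$.
The rule runs to $N_2$ without reaching it with probability $\E(1-\zeta/2-\omega)_+\le\zeta$.
Equation~(\ref{eq:means}) and $\zeta N_2=n^2\,9.984^n$ now bound the expected number of copies. \qed

\section{SM~5: Proof of the upper bound}

We prove Theorem~\ref{thm:main}(b).
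Let $\CK=\{\varrho:\varrho\ge A\}$ and $\CK^+=\{\varrho:\varrho\ge A-\epsilon\lambda\}$, both within the matrices of unit trace.
We first achieve negligible bias on $\CK^+$, and then zero bias on $\CK$.

\subsection{Pilot run}

Measure $9^n$ copies.
Let $\pi_a$ be the relative frequencies and $L$ the linear inversion estimate, and put $\delta=n3^{-n/2}$.
For $\varrho\in\CK^+$ we have $p_a\gtrsim6^{-n}$.
By Chernoff's bound, and by (I1) with Eq.~(\ref{eq:V}), the event
\begin{equation}
\max_a|\pi_a/p_a-1|\le1/n,\qquad\|L-\varrho\|\le\delta
\label{eq:good}
\end{equation}
fails only with negligible probability.

Let $\mathcal C=\{\varrho'\in\CK^+:\|\varrho'-L\|\le\delta\}$.
Take $X=X^\pi$, and choose $B$ of minimal trace subject to Eq.~(\ref{eq:Bbox}) and
\begin{equation}
\CV_\pi(B^{-1})\le(1-2\epsilon)\varrho'\qquad\text{for all }\varrho'\in\mathcal C .
\label{eq:choice}
\end{equation}
Then run the rule of SM~4 on fresh copies.
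If some $\pi_a$ vanishes, if no such $B$ exists, or if $\|x\|>1/4$ for some possible outcome, we still draw $U$, but report $\id/d$ in both branches.
On the event~(\ref{eq:good}) we have $\varrho\in\mathcal C$, so Eq.~(\ref{eq:choice}) implies Eq.~(\ref{eq:Bdrift}).

It remains to show that, on this event, $B$ exists and has a small trace.
Suppose that $A'\ge\lambda$ satisfies
\begin{equation}
\varrho'\ge(1-2\epsilon)A'\qquad\text{for all }\varrho'\in\mathcal C.
\label{eq:floor}
\end{equation}
Let $B_0$ be optimal for $N_\star(\varrho;A')$.
Define $B_1$ by moving each eigenvalue of $B_0/(1-6\epsilon)$ to the nearest point of the interval in Eq.~(\ref{eq:Bbox}).
Then $B_1^{-1}\le(1-6\epsilon)B_0^{-1}+\epsilon\lambda3^{-n}$.
By Eqs.~(\ref{eq:monotone}) and~(\ref{eq:V}),
\begin{equation*}
\CV_\pi(B_1^{-1})\le(1+1/n)(1-5\epsilon)A'\le(1-2\epsilon)^2A' .
\end{equation*}
Thus $B_1$ satisfies Eq.~(\ref{eq:choice}), and
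\begin{equation}
\Tr B\le\Tr B_1\le\frac{N_\star(\varrho;A')}{1-6\epsilon}+\epsilon\,10^n .
\label{eq:traceB}
\end{equation}

Condition~(\ref{eq:floor}) always holds for $A'=A$.
It also holds for $A'=\varrho$ if $\varrho\ge A$ and all nonzero eigenvalues of $\varrho-A$ are at least $0.7^n$.
To see this, write $\varrho'-(1-2\epsilon)\varrho=(\varrho'-\varrho)+2\epsilon(\varrho-A)+2\epsilon A$.
Split a vector as $u=u_0+u_1$, with $u_0$ in the kernel of $\varrho-A$ and $u_1$ orthogonal to this kernel.
We have $\langle u_0|\varrho'-\varrho|u_0\rangle\ge-\epsilon\lambda\|u_0\|^2$ and $\|\varrho'-\varrho\|\le2\delta$, so
\begin{equation*}
\langle u|\varrho'-(1-2\epsilon)\varrho|u\rangle\ge\epsilon\lambda\|u_0\|^2-4\delta\|u_0\|\|u_1\|+(2\epsilon\,0.7^n-2\delta)\|u_1\|^2 .
\end{equation*}
This is nonnegative for large $n$, because $\delta^2=n^23^{-n}=o(\lambda\,0.7^n)$.

\subsection{Removing the remaining bias}

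So far, the protocol uses at most $9^n+N_2$ copies.
Its bias $b(\varrho)=\E_\varrho\hat\varrho-\varrho$ is therefore a known polynomial of at most this degree, with traceless Hermitian values, on the affine space of Hermitian matrices of unit trace.
By Lemma~\ref{lem:rule}, it is negligible on $\CK^+$.
This set contains all points within Hilbert--Schmidt distance $\epsilon\lambda$ of $\CK$.
Markov's inequality $\max|P'|\le(\deg P)^2\max|P|$ for polynomials on $[-1,1]$, applied along line segments, shows that the directional derivatives of $b$ up to order three are negligible within distance $\epsilon\lambda/2$ of $\CK$.

Let $\chi$ be the indicator function of the $\epsilon\lambda/4$-neighborhood of $\CK$, smoothed in each of $d^2-1$ orthonormal coordinates by a bump of half-width $\epsilon\lambda/(4d)$.
It equals $1$ on $\CK$, vanishes beyond distance $\epsilon\lambda/2$, and its derivatives up to order three are bounded by a power of $d$.
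Hence $f=\chi b$ agrees with $b$ on $\CK$, and $f$ and its directional derivatives up to order three are negligible everywhere.

We estimate $f(\varrho)$ by a randomized telescoping series~\cite{McLeish,Rhee}, combined with one step of Richardson extrapolation.
For $k\ge1$, measure $J=2^k$ fresh copies.
Let $f_j$ be the average, over all subsamples of size $j$, of $f$ evaluated at the linear inversion estimate of the subsample.
Put
\begin{equation*}
\Delta_1=2f_2-f_1,\qquad\Delta_k=2f_J-3f_{J/2}+f_{J/4}\quad(k\ge2).
\end{equation*}
The expectation of $f_j$ does not depend on $J$, and it tends to $f(\varrho)$ as $j\to\infty$.
So the series $\sum_k\E\Delta_k$ telescopes to $f(\varrho)$.

For $k\ge2$ and arbitrary fixed data, expand $f$ around the estimate from the full sample.
The constant terms cancel in $\Delta_k$, and the linear terms average to zero.
A subsample mean has covariance $(J/j-1)/(J-1)$ times the empirical covariance, so the quadratic terms cancel as well.
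Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, applied to each coordinate, bounds the third absolute central moment of a subsample mean by $j^{-3/2}$ times a power of $d$.
Thus $2^{3k/2}\|\Delta_k\|$ is negligible, uniformly in $k$ and in the data.
The same is clear for $k=1$.

Draw $k$ with probability $\gamma_k\propto2^{-3k/2}$, and let $\Delta=\Delta_k/\gamma_k$.
This uses $\sum_k\gamma_k2^k=O(1)$ copies on average.
The matrix $\Delta$ is traceless, its norm is always negligible, and $\E_\varrho\Delta=b(\varrho)$ on $\CK$.
In the reserved branch, we now report
\begin{equation*}
\id/d-2\Delta/\zeta
\end{equation*}
instead of $\id/d$.
For large $n$ this is always a density matrix.
The branch has probability $\zeta/2$, so the mean report changes by exactly $-b(\varrho)$, and the protocol is exact on $\CK$.

Finally, let $\varrho\in\CK$, and let $A'=A$ or, under the eigenvalue condition, $A'=\varrho$.
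We have $N_\star(\varrho;A')\ge N_\star(\varrho)\ge(1-q)10^n$.
Lemma~\ref{lem:rule} and Eq.~(\ref{eq:traceB}) give $\E_\varrho T\le(1+O(\epsilon))N_\star(\varrho;A')$ for $n\ge n_0(\epsilon,q)$, where the constant in $O(\epsilon)$ depends only on $q$.
Letting $\epsilon$ tend to zero sufficiently slowly with $n$ completes the proof. \qed

\section{SM~6: Typical and atypical states}

\subsection{Proof of Corollary~\ref{cor:typical}}

The state $\sigma$ is an average of pure states $\psi$, each of which is Haar distributed.
Lubkin's formula~\cite{Lubkin}, $\E\Tr\psi_J^2=(2^{|J|}+2^{n-|J|})/(d+1)$, implies $\E\|\psi_J-2^{-|J|}\|\le2^{-(n-|J|)/2}$.
By Eq.~(\ref{eq:V}),
\begin{equation*}
\E\,\|V(\varrho)-2.5^n\|\le\sum_J2^{(n-|J|)/2}=(1+\sqrt2)^n=o(2.5^n).
\end{equation*}
Hence $\|V(\varrho)\|=(1+o(1))2.5^n$ with probability $1-o(1)$.
Theorem~\ref{thm:main}(b) with $A=\lambda$ and Eq.~(\ref{eq:upperV}) give the upper bound in Eq.~(\ref{eq:typical}).

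For a fixed unit vector $a$, the variable $r\langle a|\sigma|a\rangle$ has the ${\rm Beta}(r,d-r)$ distribution.
It lies below $(1-\eta)r/d$ with probability at most $e^{-r\eta^2/2}$~\cite{Dasgupta}.
The unit product vectors have a $d^{-2}$-net with $e^{O(n^2)}$ elements.
A union bound with $\eta=n^{-1/4}$ and $r\ge n^3$ shows that $\beta(\varrho)\ge(1-o(1))/d$ with probability $1-o(1)$.
Since $\Tr\varrho^{-1}\ge(d-r)/\lambda$, Theorem~\ref{thm:sep} gives the matching lower bound. \qed

\subsection{A state that takes exponentially longer}

If $\CV_\varrho(B^{-1})\le\varrho$ and $u$ is a unit vector, then $\Tr[B^{-1}\CV_\varrho(|u\rangle\langle u|)]\le\langle u|\varrho|u\rangle$.
The Cauchy--Schwarz inequality gives
\begin{equation*}
N_\star(\varrho)\ge\frac{\big(\Tr\sqrt{\CV_\varrho(|u\rangle\langle u|)}\big)^2}{\langle u|\varrho|u\rangle}.
\end{equation*}
Take $\sigma=|1\rangle\langle1|\otimes\tau^{\otimes(n-1)}$ with $\tau={\rm diag}(3/4,1/4)$, and $u=|0\dots0\rangle$.
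Then $\langle u|\varrho|u\rangle=\lambda$ and $\varrho\ge q\,{\rm diag}(\lambda,1-\lambda)\otimes\tau^{\otimes(n-1)}$.
For a product state, the map $\CV$ factorizes.
For a qubit with Bloch vector $(0,0,z)$, the optimal estimates of the three Bloch components are uncorrelated and have variances $3$, $3$, and $3(1-z^2)$.
Hence
\begin{equation*}
\CV(|0\rangle\langle0|)={\rm diag}\Big(\frac{(1+z)^2+3(1-z^2)}4,\ \frac32\Big).
\end{equation*}
With $z=1/2$ and Eq.~(\ref{eq:monotone}), we obtain
\begin{equation*}
N_\star(\varrho)\ge\frac{3q}{2\lambda}\Big(\sqrt{9/8}+\sqrt{3/2}\Big)^{2(n-1)},
\end{equation*}
which exceeds $10.44^n$ for large $n$.

\end{document}
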